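\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eG}{\varepsilon_G}
\newcommand{\eF}{\varepsilon_F}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{\bf A Short Proof of the Convergence Rates in the Multilevel Matrix Factor Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multilevel matrix factor model describes groups of matrix time series by global and local factors. Zhang, Hui, Song and Zheng (2023) gave convergence rates for estimators of its loadings. We derive these rates from three elementary lemmas. The square root of the quadratic form behind each estimator is a seminorm, so the triangle inequality controls the eigenvalues and the loading space together. One variance bound serves both stages of the estimation, and it gives a somewhat sharper rate for the local loadings. We spell out the conditions that the original argument uses tacitly and show by examples that they cannot be omitted. For independent noise we also recover the rates for the signal parts.
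\end{abstract}

\noindent{\it Keywords:} Matrix time series; Global and local factors; Loading space; Convergence rate

\section{Introduction}

Panels such as stocks by indicators are recorded as one matrix per date, and they often come in groups. Building on \citet{LYB} and \citet{LY}, \citet{WLC} estimated a factor model for a single such panel from its autocovariances. \citet{ZHSZ}, hereafter ZHSZ, considered several panels that share global factors and have local factors of their own. Their main result is the convergence rate of the global loadings (their Theorem 1), together with the rates for the eigenvalues and the local loadings (their Theorems 2 and 3).\footnote{All numbering and comments refer to the arXiv version of October 2023. We have not consulted the later published version.} Related models were studied by \citet{HMWW} and \citet{LLC}. Those papers analyze different estimators, and we know of no other proof of the rates of ZHSZ.

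The original proof of the three theorems compares a statistic of degree four in the data with its population value. It takes nine lemmas, a perturbation theorem for invariant subspaces, singular value inequalities for products, and three further lemmas from \citet{WLC}. The eigenvalues require two additional expansions, and the local stage requires a new round of moment estimates.

Our proof has three steps. First, we take the square root of the quadratic form of the statistic. This is a seminorm, and it moves by no more than the underlying covariance matrix does. The bounds for the eigenvalues and the loading space then take one line each. Second, we read the size of the signal off one Kronecker identity. Third, we bound the sampling error of the raw covariance matrices. Projecting out the estimated global space can only shrink that error, however the projection depends on the data. Hence the local stage needs no further probability.

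Several ingredients have earlier sources. The closest work is \citet{CYZ}, who wrote the statistic of \citet{WLC} as the Gram matrix of an unfolded covariance tensor. Our seminorm is another way to express their observation. They treat a single level, use Wedin's perturbation theorem, and obtain sharper rates under Gaussian noise. \citet{HCYZ} extend that analysis to estimated projections. For the rates of ZHSZ, neither Wedin's theorem nor concentration inequalities are needed. The argument for Lemma \ref{L1}(b) is known in low-rank estimation, see \citet{ZX}, and the argument for Lemma \ref{L1}(c) is that of \citet{YWS}. For the signal parts we use the leave-one-out device, which \citet{CY} and \citet{FYZ} applied to vector factor models.

Sections 2 and 3 recall the model and the estimators. Section 4 states the conditions and theorems, Section 5 concludes, and the Appendix contains the proofs. We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\mathcal M(A)$ for the column space, $\lambda_j(A)$ for the $j$th largest eigenvalue, and $\smin(A)=\min_{\|v\|_2=1}\|Av\|_2$. The symbol $\asymp$ means equality of order.

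\section{The multilevel matrix factor model}

For groups $m=1,\dots,M$, where $M\ge2$, and times $t=1,\dots,T$, one observes the $N_m\times p$ matrices
\[
X_{mt}=\Psi_{mt}+\Phi_{mt}+E_{mt},\qquad \Psi_{mt}=R_mG_tC_m',\qquad \Phi_{mt}=\Gamma_mF_{mt}\Lambda_m'.
\]
The global factor $G_t$ is $k_1\times k_2$ and the local factor $F_{mt}$ is $r_{m1}\times r_{m2}$. The noise $E_{mt}$ is white and uncorrelated with the factors. All series are centered, the loadings are nonrandom, and $N=\sum_mN_m$. With lower-case letters for vectorized matrices, the model reads
\begin{equation}\label{model}
x_{mt}=L_mz_{mt}+e_{mt},\qquad L_m=(C_m\otimes R_m,\ \Lambda_m\otimes\Gamma_m),\qquad z_{mt}=(g_t',f_{mt}')'.
\end{equation}
Let $Q_{1m},\dots,Q_{4m}$ be orthonormal bases of $\mathcal M(R_m)$, $\mathcal M(C_m)$, $\mathcal M(\Gamma_m)$, $\mathcal M(\Lambda_m)$. Put $P_{im}=Q_{im}Q_{im}'$, and let $B_{im}$ be an orthonormal basis of $\mathcal M(Q_{im})^\perp$. Hats denote the corresponding estimates.

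\section{Estimation Procedures}

We use the estimators of ZHSZ unchanged, in a shorter notation. For vector series $u_t$ and $w_t$, put
\[
\langle u,w\rangle_h=\frac1{T-h}\sum_{t=1}^{T-h}u_tw_{t+h}'.
\]
Suppose that the rows of a matrix $S$ are indexed like a vectorized matrix with $\ell$ rows. Cut $S$ into consecutive blocks $S_1,S_2,\dots$ of $\ell$ rows each, and define, for $v\in\mathbb R^\ell$,
\begin{equation}\label{semi}
\W(S)=\sum_jS_jS_j',\qquad |v|_S=\{v'\W(S)v\}^{1/2}=\|(I\otimes v')S\|_F .
\end{equation}
An indexed family of matrices in parentheses stands for those matrices placed side by side.

\subsection{Estimation of global factor loading matrix}

The $N_m\times N_n$ blocks $\wh\Omega_{mn,j_1j_2}$ of $\langle x_m,x_n\rangle_0$ are the sample covariances between column $j_1$ of $X_{mt}$ and column $j_2$ of $X_{nt}$. The statistic of ZHSZ is therefore
\[
\wh W_{1m}=\sum_{n\ne m}\sum_{j_1,j_2}\wh\Omega_{mn,j_1j_2}\wh\Omega_{mn,j_1j_2}'=\W(\wh S_{1m}),\qquad
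\wh S_{1m}=\big(\langle x_m,x_n\rangle_0\big)_{n\ne m}.
\]
Its $k_1$ leading eigenvectors form $\wh Q_{1m}$, and its population version is $W_{1m}=\W(\Ex\wh S_{1m})$. The transposed data give $\wh W_{2m}$, $W_{2m}$ and $\wh Q_{2m}$.

\subsection{Estimation of local factor loading matrix}

The method of \citet{WLC}, with lags $1,\dots,h_0$, is applied to $X_{mt}\wh B_{2m}$. The vectorization of this series is $Jx_{mt}$, where $J=\wh B_{2m}'\otimes I_{N_m}$. Thus $\wh Q_{3m}$ consists of the $r_{m1}$ leading eigenvectors of
\[
\wh W_{3m}=\W(\wh S_{3m}),\qquad \wh S_{3m}=\big(J\langle x_m,x_m\rangle_hJ'\big)_{1\le h\le h_0}.
\]
The series $X_{mt}'\wh B_{1m}$ gives $\wh Q_{4m}$ in the same way.

\subsection{Estimation of the signal parts}

With $A_m=\wh B_{1m}'\wh Q_{3m}$, the least squares step gives
\[
\wh\Phi_{mt}=\wh Q_{3m}(A_m'A_m)^{-1}A_m'\wh B_{1m}'X_{mt}\wh P_{4m},\qquad
\wh\Psi_{mt}=\wh P_{1m}(X_{mt}-\wh\Phi_{mt})\wh P_{2m}.
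\]

\section{Theoretical Properties}

Let $N,p,T\to\infty$, while $M$, $h_0$ and the factor dimensions are fixed and known. Write $\Sigma_G=\operatorname{Var}(g_t)$ and $\Sigma_{fm}(h)=\Ex\langle f_m,f_m\rangle_h$. The estimators involve $\langle x_m,x_n\rangle_h$ only for $m\ne n$, $h=0$, and for $m=n$, $1\le h\le h_0$. We call these triples $(m,n,h)$ \emph{admissible}.

\head{Condition 1.} For some $\gamma>2$, the entries of $(g_t,f_{1t},\dots,f_{Mt})$ have uniformly bounded moments of order $2\gamma$, and the $\alpha$-mixing coefficients of this process satisfy $\sum_k\alpha(k)^{1-2/\gamma}<\infty$.

\head{Condition 2.} For each $t$, the vectors $g_t,f_{1t},\dots,f_{Mt}$ are mutually uncorrelated, and so are $e_{1t},\dots,e_{Mt}$. Moreover $\|\operatorname{Var}(e_{mt})\|_2=O(1)$.

\head{Condition 3.} We have $N_m\asymp N$. There are $\delta_1,\dots,\delta_4\in[0,1]$ such that $\|A\|_2^2$ and $\smin^2(A)$ both have order $N^{1-\delta_1}$ for $A=R_m$; order $p^{1-\delta_2}$ for $A=C_m$; order $N^{1-\delta_3}$ for $A=\Gamma_m$ and $A=B_{1m}'\Gamma_m$; and order $p^{1-\delta_4}$ for $A=\Lambda_m$ and $A=B_{2m}'\Lambda_m$.

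\head{Condition 4.} The smallest eigenvalues of (a) $\W(\Sigma_G)$ and (b) $\sum_{h=1}^{h_0}\W(\Sigma_{fm}(h))$ are bounded away from zero, and likewise for the transposed factors.

\head{Condition 5.} For admissible triples, the entries of $\langle z_m,e_n\rangle_h$, $\langle e_m,z_n\rangle_h$ and $\langle e_m,e_n\rangle_h$ have second moments that are uniformly $O(T^{-1})$.

\medskip
Conditions 1--3 are taken from ZHSZ. Conditions 4 and 5 make precise what their proofs use, as the next two remarks explain. The examples in the remarks show that the theorems would be false under the printed list of conditions alone.

\head{Remark 1:} Condition 4 says that the factors have no redundant rows or columns. For a given $\Sigma_G$, part (a) follows by Lemma \ref{L2} from the assumption of ZHSZ that $W_{im}$ has $k_i$ positive eigenvalues. Part (b) is the local analogue, which their Lemma 9 requires. To see that it cannot be omitted, let $F_{mt}$ be $2\times2$ with two equal rows, the row consisting of two independent Gaussian AR(1) series. Their Condition 2 allows this. The data then depend on $\Gamma_m$ only through the sum of its columns, so $\mathcal M(\Gamma_m)$ is not identified.

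\head{Remark 2:} Condition 5 is the usual root-$T$ rate for scalar averages of centered products. ZHSZ use this rate without comment in their Lemma 2. It follows from Conditions 1--2 under either of two standard readings of white noise.
\begin{itemize}
\item[(I)] The $E_{mt}$ are independent over $(m,t)$ and independent of the factors. The terms of each average are then centered and uncorrelated, with bounded variances.
\item[(II)] Condition 1 holds uniformly for the factors and the noise jointly. The covariance bound in the proof of Lemma \ref{L3} then applies to each average.
\end{itemize}
Zero correlation alone is not enough. Take $M=2$, $N_1=N_2=p$, coordinate vectors $u_1,u_2,u_3$, and $R_m=C_m=u_1$, $\Gamma_m=\Lambda_m=u_2$. Let the factors be independent Gaussian AR(1) series of unit variance. Put $E_{1t}=2\zeta_tu_3u_3'$ and $E_{2t}=\xi E_{1t}$, with standard normal $\zeta_t$ and a single fair sign $\xi$, independent of each other and of the factors. Conditions 1--7 of ZHSZ hold, with every $\delta_i=1$. But the ergodic theorem gives $\wh W_{11}-(u_1u_1'+16u_3u_3')\to0$. So $\wh Q_{11}$ becomes orthogonal to $Q_{11}$, however fast $T$ grows.

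\medskip
The rates are expressed through
\[
\eG=N^{\delta_1}p^{\delta_2}T^{-1/2},\qquad \eF=N^{\delta_3}p^{\delta_4}T^{-1/2}.
\]

\begin{theorem}\label{T1}
Assume Conditions 1--3, 4(a) and 5, and $\eG=o(1)$. There are orthogonal matrices $O_{im}$ such that
\[
\|\wh Q_{im}-Q_{im}O_{im}\|_2=O_p(N^{\delta_1}p^{\delta_2}T^{-1/2}),\qquad i=1,2.
\]
If the gaps between the nonzero eigenvalues of $W_{im}$ have order $\lambda_1(W_{im})$, and $Q_{im}$ consists of the ordered eigenvectors, then $O_{im}$ can be taken diagonal with entries $\pm1$.
\end{theorem}

Theorem \ref{T1} covers both meanings of $\|\wh Q_{im}-Q_{im}\|_2$. The first assertion compares suitably chosen bases. This is what the perturbation lemma cited by ZHSZ provides, and we do not need their assumption of distinct eigenvalues for it. The second compares individual eigenvectors. There distinctness has to be understood uniformly, since an arbitrarily small gap cannot be told from a tie.

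\begin{theorem}\label{T2}
Assume Conditions 1--3, 4(a) and 5, and $\eG=o(1)$. For $i=1,2$,
\begin{align*}
|\lambda_j(\wh W_{im})-\lambda_j(W_{im})|&=O_p(N^{2-\delta_1}p^{2-\delta_2}T^{-1/2}),&& j\le k_i,\\
\lambda_j(\wh W_{im})&=O_p(N^2p^2T^{-1}),&& j>k_i.
\end{align*}
\end{theorem}

\begin{theorem}\label{T3}
Assume Conditions 1--5 and $\eG=o(1)$. There are orthogonal matrices $O_{im}$ such that
\[
\|\wh Q_{im}-Q_{im}O_{im}\|_2=O_p\big(\eF+\sqrt{\eG\eF}\big),\qquad i=3,4.
\]
If $g_s$ and $f_{mt}$ are uncorrelated for all $s$ and $t$, the rate is $O_p(\eF)$.
\end{theorem}

Theorem \ref{T3} implies the rate $\max\{\eG,\eF\}$ of ZHSZ and improves it when $\eF=o(\eG)$. The cross term responsible for $\sqrt{\eG\eF}$ already appears in the proof of their Lemma 7. The last assertion is a remark that they make without proof.

We add the conclusions of their Theorems 4 and 5 as a supplement.

\begin{theorem}\label{T4}
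Assume Conditions 1--4, the independence {\rm(I)}, and $\eG+\eF=o(1)$. For each $m$ and $t$,
\[
\frac{\|\wh\Phi_{mt}-\Phi_{mt}\|_2+\|\wh\Psi_{mt}-\Psi_{mt}\|_2}{\sqrt{Np}}
=O_p\left(\frac{N^{\delta_1/2}p^{\delta_2/2}+N^{\delta_3/2}p^{\delta_4/2}}{\sqrt T}+\frac1{\sqrt{Np}}\right).
\]
\end{theorem}

ZHSZ do not assume (I), but their Lemma 11 treats the estimated loadings as if they did not depend on $E_{mt}$. We use (I) to justify this step. Theorems \ref{T1}--\ref{T3} do not require it.

\section{Conclusion}

The loading and eigenvalue rates of the multilevel matrix factor model follow from a triangle inequality, a Kronecker identity and one variance bound. The first two are deterministic, so any other dependence assumption that yields Lemma \ref{L3} gives the same rates. Two questions remain. We have not proved Theorem \ref{T4} for noise that is white but dependent, and we have not examined whether the rates are sharp for weak factors.

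\begin{thebibliography}{99}

\bibitem[Chen et~al.(2022)]{CYZ}
Chen, R., Yang, D., and Zhang, C.-H. (2022). Factor models for high-dimensional tensor time series. {\em Journal of the American Statistical Association}, 117:94--116.

\bibitem[Choi and Yuan(2024)]{CY}
Choi, J. and Yuan, M. (2024). High dimensional factor analysis with weak factors. arXiv:2402.05789.

\bibitem[Davydov(1968)]{Dav}
Davydov, Y.~A. (1968). Convergence of distributions generated by stationary stochastic processes. {\em Theory of Probability and Its Applications}, 13:691--696.

\bibitem[Fan et~al.(2024)]{FYZ}
Fan, J., Yan, Y., and Zheng, Y. (2024). When can weak latent factors be statistically inferred? arXiv:2407.03616.

\bibitem[Han et~al.(2020)]{HCYZ}
Han, Y., Chen, R., Yang, D., and Zhang, C.-H. (2020). Tensor factor model estimation by iterative projection. arXiv:2006.02611.

\bibitem[He et~al.(2025)]{HMWW}
He, Y., Ma, X., Wang, X., and Wang, Y. (2025). Factor modelling for biclustering large-dimensional matrix-valued time series. arXiv:2502.06397.

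\bibitem[Lam and Yao(2012)]{LY}
Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series: Inference for the number of factors. {\em The Annals of Statistics}, 40:694--726.

\bibitem[Lam et~al.(2011)]{LYB}
Lam, C., Yao, Q., and Bathia, N. (2011). Estimation of latent factors for high-dimensional time series. {\em Biometrika}, 98:901--918.

\bibitem[Liu et~al.(2026)]{LLC}
Liu, K., Lam, C., and Cen, Z. (2026). Multilevel main effects matrix factor model. arXiv:2610.18335.

\bibitem[Stewart and Sun(1990)]{SS}
Stewart, G.~W. and Sun, J.-G. (1990). {\em Matrix Perturbation Theory}. Academic Press.

\bibitem[Wang et~al.(2019)]{WLC}
Wang, D., Liu, X., and Chen, R. (2019). Factor models for matrix-valued high-dimensional time series. {\em Journal of Econometrics}, 208:231--248.

\bibitem[Yu et~al.(2015)]{YWS}
Yu, Y., Wang, T., and Samworth, R.~J. (2015). A useful variant of the Davis--Kahan theorem for statisticians. {\em Biometrika}, 102:315--323.

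\bibitem[Zhang and Xia(2018)]{ZX}
Zhang, A. and Xia, D. (2018). Tensor SVD: Statistical and computational limits. {\em IEEE Transactions on Information Theory}, 64:7311--7338.

\bibitem[Zhang et~al.(2023)]{ZHSZ}
Zhang, Y., Hui, Y., Song, J., and Zheng, S. (2023). Multilevel matrix factor model. arXiv:2310.13911.

\end{thebibliography}

\section*{Appendix 1: Proofs of Theorems \ref{T1}--\ref{T3}}

Put
\[
a^2=N^{1-\delta_1}p^{1-\delta_2},\qquad b^2=N^{1-\delta_3}p^{1-\delta_4},\qquad \eta=NpT^{-1/2}.
\]
Then $\eG=\eta/a^2$ and $\eF=\eta/b^2$. By Condition 3, the singular values of $C_m\otimes R_m$ have order $a$, and those of $\Lambda_m\otimes\Gamma_m$ have order $b$.

We recall a standard fact on principal angles \citep{SS}. If $Q$ and $\wt Q$ have the same size and orthonormal columns, and $P=QQ'$, $\wt P=\wt Q\wt Q'$, then
\begin{equation}\label{angle}
\|\wt P-P\|_2=\|P(I-\wt P)\|_2=\|(I-P)\wt Q\|_2,\qquad
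\min_{O'O=I}\|\wt Q-QO\|_2\le\sqrt2\,\|\wt P-P\|_2 .
\end{equation}
It is therefore enough to compare projections. We treat $i=1,3$. The cases $i=2,4$ follow by transposing the data, as no step uses that the groups have equally many columns.

\begin{lemma}\label{L1}
Let $\|\wt S-S\|_F\le d$. Let $\lambda_j$ and $\wt\lambda_j$ be the ordered eigenvalues of $\W(S)$ and $\W(\wt S)$, and let $P$ and $\wt P$ project onto the spans of their $k$ leading eigenvectors.
\begin{itemize}
\item[\rm(a)] $|\wt\lambda_j^{1/2}-\lambda_j^{1/2}|\le d$ for every $j$.
\item[\rm(b)] If $\W(S)$ has rank $k$, then $\|\wt P-P\|_2\le2d/\lambda_k^{1/2}$.
\item[\rm(c)] If $\lambda_k>\lambda_{k+1}$, then $\|\wt P-P\|_2\le2\sqrt k\,\omega/(\lambda_k-\lambda_{k+1})$, where $\omega=d(2\lambda_1^{1/2}+d)$.
\end{itemize}
\end{lemma}

Part (c) is needed only for individual eigenvectors and in Appendix 2.

\begin{proof}
By \eqref{semi} and the triangle inequality, $|v|_{\wt S}$ and $|v|_S$ differ by at most $d$ for every unit vector $v$. The Courant--Fischer formula $\lambda_j^{1/2}=\max_{\dim \mathcal V=j}\min_{v\in \mathcal V,\|v\|_2=1}|v|_S$ gives (a).

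For (b), take a unit vector $v$ with $\wt Pv=0$. Since $\lambda_{k+1}=0$, part (a) gives
\[
\lambda_k^{1/2}\|Pv\|_2\le|v|_S\le|v|_{\wt S}+d\le\wt\lambda_{k+1}^{1/2}+d\le2d .
\]
Now use \eqref{angle}.

For (c), passing to squares gives $\|\W(\wt S)-\W(S)\|_2\le\omega$ and $|\wt\lambda_j-\lambda_j|\le\omega$. Hence, for $j\le k$, the $j$th unit eigenvector $\wt q_j$ of $\W(\wt S)$ satisfies
\[
(\lambda_k-\lambda_{k+1})\|(I-P)\wt q_j\|_2\le\|(\W(S)-\lambda_jI)\wt q_j\|_2\le2\omega .
\]
Sum the squares over $j\le k$ and use \eqref{angle}.
\end{proof}

\begin{lemma}\label{L2}
Let $S=(C\otimes R)KD'$, where $C$, $R$, $D$ have full column rank and $R$ is $\ell\times k$. Cut $S$ and $K$ into blocks of $\ell$ and $k$ rows. Then $\W(S)$ and $\W(K)$ have the same rank. If this rank is $k$, then $\W(S)$ has column space $\mathcal M(R)$, and
\[
\lambda_k^{1/2}(\W(S))\ge\smin(C)\,\smin(R)\,\smin(D)\,\lambda_k^{1/2}(\W(K)).
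\]
\end{lemma}

\begin{proof}
We have $(I\otimes v')S=C\,(I\otimes v'R)K\,D'$. Therefore $|v|_S\ge\smin(C)\smin(D)|R'v|_K$, and $|v|_S=0$ exactly when $|R'v|_K=0$. As $R'$ is onto, the latter gives the rank and the column space. For the eigenvalue, note that $\|R'v\|_2\ge\smin(R)$ for unit vectors $v\in\mathcal M(R)$.
\end{proof}

\begin{lemma}\label{L3}
Put $K_{mn}(h)=\Ex\langle z_m,z_n\rangle_h$. Under Conditions 1, 3 and 5, every admissible triple satisfies
\[
\|\langle x_m,x_n\rangle_h-L_mK_{mn}(h)L_n'\|_F=O_p(\eta).
\]
\end{lemma}

\begin{proof}
Let $\xi_t$ be the product of an entry of $z_{mt}$ and an entry of $z_{n,t+h}$. Its $L^\gamma$ norm is bounded. For $|t-s|>h$, the inequality of \citet{Dav} states that
\[
|\operatorname{Cov}(\xi_s,\xi_t)|\le12\,\alpha(|t-s|-h)^{1-2/\gamma}\|\xi_s\|_{L^\gamma}\|\xi_t\|_{L^\gamma}.
\]
So the entries of $\langle z_m,z_n\rangle_h$ have variance $O(T^{-1})$. By \eqref{model}, the matrix in the lemma equals
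\[
L_m\{\langle z_m,z_n\rangle_h-K_{mn}(h)\}L_n'+L_m\langle z_m,e_n\rangle_h+\langle e_m,z_n\rangle_hL_n'+\langle e_m,e_n\rangle_h .
\]
The four random factors have $O(1)$, $O(Np)$, $O(Np)$ and $O(N^2p^2)$ entries, each with second moment $O(T^{-1})$. Since $\|L_m\|_2^2=O(Np)$, each of the four terms has expected squared Frobenius norm $O(\eta^2)$.
\end{proof}

\head{Proof of Theorems \ref{T1} and \ref{T2}}
\begin{proof}
By Condition 2,
\[
S:=\Ex\wh S_{1m}=\big(L_mK_{mn}(0)L_n'\big)_{n\ne m}=(C_m\otimes R_m)(\Sigma_G,\dots,\Sigma_G)D',
\]
where $D$ is block diagonal with blocks $C_n\otimes R_n$, $n\ne m$. By Lemma \ref{L2} and Condition 4(a), $W_{1m}=\W(S)$ has column space $\mathcal M(R_m)$, and $\lambda_{k_1}^{1/2}$ is at least of order $a^2$. Also $\lambda_1^{1/2}\le\|S\|_F=O(a^2)$. Lemma \ref{L3} gives $d:=\|\wh S_{1m}-S\|_F=O_p(\eta)$. Lemma \ref{L1}(b) now yields
\[
\|\wh P_{1m}-P_{1m}\|_2=O_p(\eta/a^2)=O_p(\eG),
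\]
which is the first assertion of Theorem \ref{T1}. Lemma \ref{L1}(a) yields $|\wh\lambda_j-\lambda_j|\le d(2\lambda_1^{1/2}+d)=O_p(a^2\eta)$ for $j\le k_1$, and $\wh\lambda_j\le d^2=O_p(\eta^2)$ for $j>k_1$. This is Theorem \ref{T2}.

If the gaps have order $\lambda_1\asymp a^4$, Lemma \ref{L1}(c) gives the rate $O_p(\eG)$ for the leading projections of every rank $k\le k_1$. The projection onto one eigenvector is a difference of consecutive leading projections. So \eqref{angle}, applied to single columns, proves the second assertion of Theorem \ref{T1}.
\end{proof}

\head{Proof of Theorem \ref{T3}}
\begin{proof}
Write $JL_m=(U,V)$, where $U=(\wh B_{2m}'C_m)\otimes R_m$ and $V=(\wh B_{2m}'\Lambda_m)\otimes\Gamma_m$. We have just shown that $\rho:=\|\wh P_{2m}-P_{2m}\|_2=O_p(\eG)=o_p(1)$. Since $\|\wh B_{2m}'w\|_2=\|(I-\wh P_{2m})w\|_2$ for every $w$,
\[
\|\wh B_{2m}'C_m\|_2\le\rho\|C_m\|_2,\qquad
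\smin(\wh B_{2m}'\Lambda_m)\ge\smin(B_{2m}'\Lambda_m)-\rho\|\Lambda_m\|_2 .
\]
Hence $\|U\|_2=O_p(\eta/a)$ and, with probability tending to one, all singular values of $V$ have order $b$. We compare $\wh S_{3m}$ with
\[
S=\big(V\Sigma_{fm}(h)V'\big)_{1\le h\le h_0}=V\big(\Sigma_{fm}(1),\dots,\Sigma_{fm}(h_0)\big)(I_{h_0}\otimes V)'.
\]
This matrix is random, which is harmless because Lemmas \ref{L1} and \ref{L2} are deterministic. On the event just described, Lemma \ref{L2} and Condition 4(b) show that $\W(S)$ has column space $\mathcal M(\Gamma_m)$ and that $\lambda_{r_{m1}}^{1/2}$ is at least of order $b^2$.

Since $\|J\|_2=1$, Lemma \ref{L3} shows that $J\langle x_m,x_m\rangle_hJ'$ is within $O_p(\eta)$ of $(U,V)K_{mm}(h)(U,V)'$ in Frobenius norm. The matrix $K_{mm}(h)$ is bounded and of fixed size, and its lower right block is $\Sigma_{fm}(h)$. As $\|U\|_2^2=O_p(\eta\eG)$, we obtain
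\begin{equation}\label{local}
\|\wh S_{3m}-S\|_F=O_p\big(\eta+\|U\|_2^2+\|U\|_2\|V\|_2\big)=O_p(\eta+\eta b/a).
\end{equation}
Lemma \ref{L1}(b) gives
\[
\|\wh P_{3m}-P_{3m}\|_2=O_p\Big(\frac{\eta}{b^2}+\frac{\eta}{ab}\Big)=O_p\big(\eF+\sqrt{\eG\eF}\big).
\]
If the global and local factors are uncorrelated at all lags, then $K_{mm}(h)$ is block diagonal. The term $\|U\|_2\|V\|_2$ is then absent from \eqref{local}, and the rate is $O_p(\eF)$.
\end{proof}

\section*{Appendix 2: Proof of Theorem \ref{T4}}

Fix $m$ and $t$. We omit the index $m$ where no confusion can arise.

\begin{lemma}\label{L4}
Under the assumptions of Theorem \ref{T4}, $\|\wh P_iE_t\wh P_j\|_F=O_p(1+\eta/a)$ for $i\in\{1,3\}$ and $j\in\{2,4\}$.
\end{lemma}

\begin{proof}
Replace $E_{1t},\dots,E_{Mt}$ by zero at the single time $t$, and let $\wt P_1,\dots,\wt P_4$ be the resulting estimates. By (I) they are independent of $E_t$, so
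\[
\Ex\|\wt P_iE_t\wt P_j\|_F^2=\Ex\operatorname{tr}\{(\wt P_j\otimes\wt P_i)\operatorname{Var}(e_t)\}=O(1).
\]
We have $\|E_t\|_F=O_p(\sqrt{Np})$ and $\sqrt{Np/T}=O(\eta/a)$. It thus suffices to show that all four differences $\wt P_i-\wh P_i$ have norm $O_p(T^{-1/2})$.

By Lemma \ref{L1}(a) and the proofs above, with probability tending to one, both $\lambda_1(\wh W_1)$ and $\lambda_{k_1}(\wh W_1)-\lambda_{k_1+1}(\wh W_1)$ have order $a^4$. The same holds for $\wh W_3$, with $r_{m1}$ and $b^4$, because there $\|S\|_F=O(b^2)$ and \eqref{local} is $o_p(b^2)$. We may therefore apply Lemma \ref{L1}(c) with the sample matrices in the role of $S$.

The replacement alters at most two terms of each $\langle x_m,x_n\rangle_h$. It changes this matrix by $O_p(Np/T)=O_p(\eta T^{-1/2})$ in Frobenius norm. Hence $\|\wt P_i-\wh P_i\|_2=O_p(\eG T^{-1/2})$ for $i=1,2$.

In $\wh S_3$ we may use $(I-\wh P_2)\otimes I$ in place of $J$. This does not change the seminorm \eqref{semi}, because $\wh B_2$ has orthonormal columns. Lemma \ref{L3} gives $\|\langle x_m,x_m\rangle_h\|_F=O_p(a^2+b^2)$. So the replacement changes this version of $\wh S_3$ by
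\[
O_p\big(\eta T^{-1/2}+(a^2+b^2)\eG T^{-1/2}\big)=O_p\big(b^2(\eF+\eG)T^{-1/2}\big).
\]
Lemma \ref{L1}(c) gives the required bound for $i=3$, and $i=4$ is symmetric.
\end{proof}

\head{Proof of Theorem \ref{T4}}
\begin{proof}
Condition 5 holds by Remark 2, so the bounds of Appendix 1 apply. The number $\smin(A)$ is the $r_{m1}$th singular value of $(I-\wh P_1)\wh P_3$. It is therefore within $o_p(1)$ of
\[
\smin(B_1'Q_3)\ge\smin(B_1'\Gamma)/\|\Gamma\|_2\asymp1 .
\]
Thus $H=\wh Q_3(A'A)^{-1}\wh Q_3'$ and $\Pi=H(I-\wh P_1)$ have norms $O_p(1)$. From $\wh\Phi_t=\Pi X_t\wh P_4$, $\Pi\wh P_3=\wh P_3$ and $H=H\wh P_3$ we get
\begin{align*}
\wh\Phi_t-\Phi_t&=(\Pi-I)(I-\wh P_3)\Phi_t\wh P_4-\Phi_t(I-\wh P_4)
+H(I-\wh P_1)\Psi_t\wh P_4+H(\wh P_3-\wh P_1)E_t\wh P_4,\\
\wh\Psi_t-\Psi_t&=(\wh P_1\Psi_t\wh P_2-\Psi_t)-\wh P_1(\wh\Phi_t-\Phi_t)\wh P_2+\wh P_1E_t\wh P_2 .
\end{align*}
Here $\Phi_t=P_3\Phi_tP_4$ has norm $O_p(b)$, and $\Psi_t=P_1\Psi_tP_2$ has norm $O_p(a)$. Moreover $b(\eF+\sqrt{\eG\eF})=\eta/b+\eta/a$ and $a\eG=\eta/a$. By the projection bounds and Lemma \ref{L4}, every term in the first line, and then every term in the second, is $O_p(\eta/a+\eta/b+1)$. Dividing by $\sqrt{Np}$ completes the proof.
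\end{proof}

\end{document}
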